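\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\PP}{\mathrm{P_n}}
\newcommand{\Sym}{\mathrm{Sym(n)}}
\newcommand{\CC}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newcommand{\bA}{\mathbf A}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Structure-preserving monotone geometric means:\\ the rotation-invariant cones and a sharp rank law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We call a mean any idempotent, jointly homogeneous and monotone map of $N\ge2$ real positive definite matrices of size $n\ge3$. No invariance or smoothness is assumed. We determine all closed sets of positive definite matrices, stable under scalings and rotations, that some mean preserves. Besides the sets preserved by Ando's geometric mean, there are exactly two families: scalar matrices plus a positive semi-definite term of rank at most one, possibly with bounded condition number, and their inverses. If the added term has rank $p$, with $2\le p<n$, every mean raises this rank to at least $\min(Np,n-1)$ on some data, and the bound is sharp.
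\end{abstract}

\section{Introduction}
Large covariance and kernel matrices are seldom handled in full. They are replaced with a low-rank matrix, to which a multiple of the identity is often added to account for noise (see e.g.\ \cite{bouchard}). One would like to average such matrices without leaving the model. Ando's mean $A\#B$ and the Karcher mean $\Lambda$ do not allow this: they increase the rank of the low-rank term.

Three of the properties that Ando, Li and Mathias \cite{ALM} require of a geometric mean will concern us:
\begin{itemize}
\item[(A1)] Idempotence. $M(A,\dots,A)=A$.
\item[(A2)] Joint homogeneity. For $\alpha_1,\dots,\alpha_N>0$,
$$M(\alpha_1A_1,\dots,\alpha_NA_N)=(\alpha_1\cdots\alpha_N)^{1/N}M(A_1,\dots,A_N).$$
\item[(A3)] Monotonicity. If $A_i\le B_i$ for all $i$, then $M(A_1,\dots,A_N)\le M(B_1,\dots,B_N)$.
\end{itemize}
Let $\CC$ be a cone of positive definite matrices, that is, a nonempty set stable under positive scalings. A \emph{mean on $\CC$} is a map from $\CC^N$ to the positive definite matrices that satisfies (A1--A3). It \emph{preserves} $\CC$ if its values lie in $\CC$.

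Bonnabel, Collard and Sepulchre \cite{BCS}, building on \cite{BS}, proposed to weaken congruence invariance to invariance under scalings and rotations. In this way they obtained a rank-preserving mean of singular matrices with nearby ranges. Their mean is monotone, but singular matrices of equal rank are comparable only if they have the same range. Once noise is added, the order also relates different ranges, and (A3) becomes much stronger. This paper determines which structures can then be preserved. Throughout, $n\ge3$ and $N\ge2$.
\begin{itemize}
\item A closed rotation-invariant cone is preserved by some mean only if it is already preserved by $\#$, with two exceptions. These are the matrices $\sigma I+vv^T$, possibly with bounded condition number, and their inverses. Both carry a globally defined Karcher mean that is monotone.
\item For matrices $\sigma I+A$ with $A\ge0$ of rank $p$, $2\le p<n$, no mean does better than $\Lambda$ in the worst case: the rank reaches $\min(Np,n-1)$.
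\item For the same values of $p$, no mean preserves a model ``noise plus rank $p$'' that satisfies a nontrivial polynomial equation, whatever the cone of noise matrices.
\end{itemize}

Earlier work on structured means constructs particular ones. Besides \cite{BS,BCS}, see \cite{BIJV}, where Toeplitz structure is kept at the price of monotonicity, and \cite{koufany} for a sparsity pattern. The theory of Kubo and Ando \cite{KA} classifies means of two operators, but its axioms contain congruence invariance. In metric geometry, means of two matrices are related to conical bicombings \cite{DL}. The rigidity results closest to ours in spirit concern normed spaces \cite{GM,BM} and smooth Finsler metrics \cite{IL}. They do not apply to the sets considered here.

Section 2 derives the elementary consequences of (A1--A3). Section 3 constructs the exceptional mean. Section 4 proves the classification, and Section 5 the rank law. Section 6 turns to other noise models and to filtering.

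\subsection{Notation}
\begin{itemize}
\item $\Sym$ and $\PP$ are the real symmetric and the positive definite $n\times n$ matrices. Eigenvalues $\lambda(A)$ are listed in decreasing order.
\item The \emph{orbit} of $Z\in\PP$ is $\{\alpha kZk^T:\alpha>0,\ k\in\mathrm{O(n)}\}$. A \emph{spectral cone} is a nonempty union of orbits that is closed in $\PP$.
\item $\LL_p=\{\sigma I+A:\sigma>0,\ A\ge0,\ \operatorname{rank}A\le p\}$. For $1<\kappa\le\infty$, $\LL_1^\kappa$ is the part of $\LL_1$ where $\lambda_1/\lambda_n\le\kappa$. We write $\CC^{-1}$ for the set of inverses of the elements of $\CC$.
\item The eigenvalues and eigenvectors of the \emph{pencil} $(A,B)$ are the solutions of $Bx=\mu Ax$, $x\neq0$. The largest and the smallest $\mu$ are called \emph{extreme}.
\item $A\#B=A(A^{-1}B)^{1/2}$, and $\Lambda(\bA)$ is the Karcher mean of $\bA=(A_1,\dots,A_N)$, the solution $X\in\PP$ of $\sum_i\log(X^{-1/2}A_iX^{-1/2})=0$.
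\end{itemize}

\section{An analytic viewpoint: what monotonicity forces}

\subsection{Means of $N$ matrices}
The Karcher mean satisfies (A1--A3), the last by a theorem of Lawson and Lim \cite{LL}. It is smooth and equals $\#$ for $N=2$. If all $A_i$ are within $\epsilon$ of $Z$ and $\bar A$ is their arithmetic mean, expanding the logarithm gives
\begin{equation}\label{taylor}
\Lambda(\bA)=\bar A-\frac1{2N}\sum_i(A_i-\bar A)Z^{-1}(A_i-\bar A)+O(\epsilon^3),
\end{equation}
locally uniformly in $Z$. The remainder has derivative $O(\epsilon^2)$.

Let $d(A,B)=\min\{r:e^{-r}A\le B\le e^rA\}$ be the Thompson metric, which is complete on $\PP$. As in \cite{ALM}, (A2) and (A3) give, for every mean,
\begin{equation}\label{lip}
d(M(\bA),M(\mathbf B))\le\frac1N\sum_id(A_i,B_i).
\end{equation}
In particular, means are continuous. In \cite{BCS}, the vanishing of Ando's mean at low rank is attributed to congruence invariance. It occurs without any invariance as soon as the mean is defined on noisy matrices.

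\begin{prop}
Let $A_1,\dots,A_N\ge0$ have rank at most $p$ and ranges that intersect in $\{0\}$. For every mean on $\LL_p$, $M(\epsilon I+A_1,\dots,\epsilon I+A_N)\to0$ as $\epsilon\to0$.
\end{prop}
\begin{proof}
We have $\epsilon I+A_j\le(1+\norm{A_j}/\epsilon)(\epsilon I+A_i)$. Using this for $j\ne i$ gives $M\le O(\epsilon^{1/N-1})(\epsilon I+A_i)$. Hence $x^TMx\to0$ for $x\in\ker A_i$. These kernels span $\RR^n$, and $M\ge0$.
\end{proof}

\subsection{Means of two matrices}
\begin{lem}\label{pinch}
Let $M$ be a mean of two matrices on $\CC$. Let $A,B\in\CC$ and $Bx=\mu Ax$. Suppose that $A$ and $B/\mu$ both lie between two matrices $C_-\le C_+$ of $\CC$ with $C_-x=C_+x$. Then $M(A,B)x=(A\#B)x$. In particular:
\begin{itemize}
\item[(a)] this equality holds whenever $\mu$ is extreme;
\item[(b)] $M(A,B)=A\#B$ for all $A,B$ close enough to a given interior point of $\CC$.
\end{itemize}
\end{lem}
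\begin{proof}
Every matrix between $C_-$ and $C_+$ agrees with them on $x$. This applies to $A$ and to $M(A,B/\mu)$, so $M(A,B)x=\sqrt\mu\,Ax=(A\#B)x$. For (a), the matrices $A$ and $B/\mu$ are comparable and serve as $C_\pm$. For (b), write $A=GG^T$ and $B/\mu=GDG^T$ with $D$ diagonal. Take $C_+=G\max(I,D)G^T$ and $C_-=G\min(I,D)G^T$, which are close to the interior point.
\end{proof}

For $\CC=\PP$ the last argument applies to all pairs, so (A1--A3) characterize $\#$. On a thin set, the matrices $C_\pm$ have to be found inside the set. We say that a subspace $T\subset\Sym$ \emph{exposes} a vector $x$ if $Tx=\RR^n$ and some $\eta\in T$ is positive semi-definite with kernel $\RR x$. A symmetric matrix with $n-1$ positive eigenvalues and a null vector is positive semi-definite. It follows that the exposed vectors form an open set.

\begin{lem}\label{bracket}
Let $Z$ be a point of a submanifold $\mathcal M\subset\PP$, let $T_Z\mathcal M$ expose $x$, and let $\delta>0$. Suppose that $A,A'$ are close enough to $Z$, that $x'$ is close enough to $x$, and that $Ax'=A'x'$. Then $A$ and $A'$ lie between two matrices $C_-\le C_+$ of $\mathcal M$, within $\delta$ of $Z$, with $C_\pm x'=Ax'$. One may also take $C_\pm$ in any submanifold that is sufficiently $C^1$-close to $\mathcal M$ near $Z$.
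\end{lem}
\begin{proof}
The map $C\mapsto Cx$ is a submersion on $\mathcal M$ near $Z$. Its level set through $Z$ contains a curve $Z(t)=Z+t\eta+O(t^2)$. Fix a small $t>0$. Both matrices $\pm(Z(\pm t)-Z)$ have $n-1$ positive eigenvalues. By the implicit function theorem, the equation $Cx'=Ax'$ has solutions $C_\pm$ close to $Z(\pm t)$, on $\mathcal M$ or on the nearby submanifold. The matrices $\pm(C_\pm-A)$ and $\pm(C_\pm-A')$ still have $n-1$ positive eigenvalues, and they annihilate $x'$.
\end{proof}

\begin{lem}\label{three}
Let $f_1,f_2,f_3$ be unit eigenvectors of $Z\in\PP$ for three distinct eigenvalues. The tangent space at $Z$ to its orbit exposes both vectors $Z^{-1/2}(f_1\pm\sqrt2f_2+f_3)$.
\end{lem}
\begin{proof}
Decompose matrices and vectors along the eigenspaces of $Z$. The tangent space is $Z^{1/2}\hat TZ^{1/2}$, where $\hat T$ is spanned by $I$ and the matrices with zero diagonal blocks. So we must show that $\hat T$ exposes $y=f_1\pm\sqrt2f_2+f_3$. With $F_{ij}=f_if_j^T+f_jf_i^T$, take $\eta=\sqrt2I\mp(F_{12}+F_{23})$.

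If $u\perp\hat Ty$, then $u_ay_b^T+y_au_b^T=0$ for all blocks $a\ne b$. On the three blocks where $y$ is nonzero, this gives $u_a=t_ay_a$ and $t_a+t_b=0$, so $u_a=0$. The same equation then gives $u=0$ on the other blocks.
\end{proof}

\section{A geometric viewpoint: a monotone Karcher mean in rank one}

Ando's mean preserves no $\LL_1^\kappa$, as $\diag(a,1,1,\dots)\#\diag(1,a,1,\dots)$ shows for $a>1$. We give $\LL_1$ a geometry of its own, in which the matrix order is described by a distance. Sturm's barycenters \cite{sturm}, which were brought to matrix means in \cite{LL}, then yield monotonicity.

\begin{thm}\label{one}
For every $N$ there is a mean on $\LL_1$ that preserves each $\LL_1^\kappa$, is permutation invariant and commutes with rotations. If the rank-one terms of its arguments have ranges in a common plane, it agrees with $\Lambda$ on that plane. For $N=2$ it is the only mean that preserves $\LL_1$.
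\end{thm}
\begin{proof}
Write $A\in\LL_1$ as $A=e^h(e^{-r}I+2\sinh r\;uu^T)$, with $r\ge0$ and $\norm u=1$. Its eigenvalues are $e^{h\pm r}$. Thus $\LL_1=\RR\times Y$, where $Y$ is the set of pairs $y=(r,\pm u)$ with all pairs having $r=0$ identified. If $\theta\in[0,\pi/2]$ is the angle between the lines $\RR u$ and $\RR u'$, define $\rho=\rho(y,y')$ by
$$\cosh\rho=\cosh r\cosh r'-\sinh r\sinh r'\cos2\theta .$$
On a plane containing $u$ and $u'$, the matrix $e^{h-h'}A^{-1}A'$ has determinant $1$ and trace $2\cosh\rho$. Its eigenvalues there are $e^{\pm\rho}$. On the orthogonal complement it equals $e^{r-r'}I$, and $|r-r'|\le\rho$. Hence
\begin{equation}\label{order}
A\le A'\iff h'-h\ge\rho(y,y'),\qquad d(A,A')=|h-h'|+\rho(y,y').
\end{equation}

Projective space with the distance $2\theta$ has curvature $1/4$ and no closed geodesic shorter than $2\pi$. It is therefore CAT(1) \cite[II.4.16]{BH}. The space $(Y,\rho)$ is the hyperbolic cone over it, so $Y$ is a complete CAT($-1$) space by Berestovskii's theorem \cite[II.3.14]{BH}. In a complete CAT(0) space, $\sum_i\rho(\cdot,y_i)^2$ has a unique minimizer $b(\mathbf y)$, and
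\begin{equation}\label{bary}
\rho(b(\mathbf y),b(\mathbf y'))\le\frac1N\sum_i\rho(y_i,y_i')
\end{equation}
\cite[Proposition 4.3 and Theorem 6.3]{sturm}. Define $M(\bA)=(\frac1N\sum_ih_i,\,b(\mathbf y))$, the Karcher mean in the product $\RR\times Y$.

Properties (A1) and (A2) and the two invariances are clear, and (A3) follows from \eqref{order} and \eqref{bary}. Taking every $y_i'$ at the vertex in \eqref{bary} shows that bounds on $r$ are preserved. The matrices with $u$ in a fixed plane form an isometric copy of $\mathrm{P_2}$, with its affine-invariant distance divided by $\sqrt2$. This copy is closed and convex, which gives the agreement with $\Lambda$.

Finally, let $N=2$, $r\ne r'$ and $\theta>0$. By Lemma \ref{pinch}(a), any mean agrees with $A\#A'$ on $\spn(u,u')$. This block is not scalar, so only one element of $\LL_1$ extends it. Such pairs are dense, and uniqueness follows from \eqref{lip}.
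\end{proof}

If $M$ preserves $\CC$, then $M(A_1^{-1},\dots,A_N^{-1})^{-1}$ is a mean that preserves $\CC^{-1}$. Thus $(\LL_1^\kappa)^{-1}$ is also preserved by a mean.

\section{The spectral cones preserved by a mean}

\begin{thm}\label{class}
Let $n\ge3$ and $N\ge2$. A spectral cone $\CC\subset\PP$ is preserved by some mean of $N$ matrices if and only if one of the following holds:
\begin{itemize}
\item[(i)] $\CC$ is closed under $\#$;
\item[(ii)] $\CC=\LL_1^\kappa$ or $\CC=(\LL_1^\kappa)^{-1}$ for some $1<\kappa\le\infty$.
\end{itemize}
\end{thm}

The mean is not assumed to commute with rotations. In case (i), $\CC$ is closed and geodesically convex, so $\Lambda$ preserves it. Case (ii) was treated in Section 3.

For the converse we may take $N=2$. Indeed, by \eqref{lip}, the map $X\mapsto M(A,B,X,\dots,X)$ is a strict contraction of the complete space $(\CC,d)$. Its fixed point satisfies (A1) and (A2) by uniqueness, and (A3) by iteration from a common starting point. This device is familiar from \cite{LP}.

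In the rest of the section, $M$ is a mean of two matrices that preserves the spectral cone $\CC$. By \eqref{lip}, repeated insertion of means joins any $A,B\in\CC$ by a curve $\gamma:[0,1]\to\CC$ with
\begin{equation}\label{curve}
d(\gamma(s),\gamma(t))\le|s-t|\,d(A,B).
\end{equation}
We first show that, away from the exceptional families, $M$ creates interior points. These force $M$ to agree with $\#$ to second order, and convexity follows.

\subsection{Creation of interior points}
We use a planar computation. Let $Z=\diag(e^a,e^b)$ with $a\ne b$, and obtain $B$ from $Z$ by a small rotation. The pencil $(Z,B)$ has eigenvalues $e^{\pm r}$, where $r$ is of the order of the angle and can take any small positive value. For $2\times2$ matrices of determinant one, $Z\#B=(Z+B)/\sqrt{\det(Z+B)}$. After scaling and taking traces, we find that $Z\#B$ has eigenvalues $e^{a-s}$ and $e^{b+s}$, where
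\begin{equation}\label{plane}
\cosh\Big(\frac{a-b}2-s\Big)\cosh\frac r2=\cosh\frac{a-b}2,\qquad s=\frac{r^2}8\coth\frac{a-b}2+O(r^4).
\end{equation}

\begin{lem}\label{split}
Every $Z\in\CC$ outside $\LL_1\cup\LL_1^{-1}$ is a limit of elements of $\CC$ with simple spectrum.
\end{lem}
\begin{proof}
Suppose that $Z$ has a repeated eigenvalue $e^a$. It is enough to find elements of $\CC$, arbitrarily close to $Z$, with more distinct eigenvalues. The multiplicity of $e^a$ is at most $n-2$. So there are orthonormal eigenvectors $f_1,f_2,f_3,f_4$ with eigenvalues $e^a,e^a,e^b,e^{b'}$, where $b,b'\ne a$. Obtain $B$ from $Z$ by small rotations in the planes $(f_1,f_3)$ and $(f_2,f_4)$, with parameters $r$ and $r'$.

If we can choose $b\ne b'$, take $r'=r$. The eigenvalues $e^{\pm r}$ are extreme, so $M(Z,B)$ agrees with $Z\#B$ on both planes. By \eqref{plane} it has two distinct eigenvalues near $e^a$, as required.

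Otherwise $Z$ has exactly two eigenvalues, both repeated. Assume that all nearby elements of $\CC$ have only two eigenvalues. With $r'=0$, Lemma \ref{pinch}(a) gives elements of $\CC$ with eigenvalues $e^{a-s},e^{b+s}$, for all $s$ in an interval ending at $0$. So $\CC$ contains, arbitrarily near $Z$, an open piece $\mathcal M$ of the manifold of matrices with these multiplicities. Move $Z$ into $\mathcal M$.

The space $T_Z\mathcal M$ consists of the matrices with scalar diagonal blocks. It exposes $Z^{-1/2}(f_1\pm f_3)$: it maps this vector onto $\RR^n$, and it contains $\eta=Z^{1/2}(I\mp F_{13})Z^{1/2}$. Likewise it exposes $Z^{-1/2}(f_2\pm f_4)$. Take $r'=2r$. As $r\to0$, the eigenvectors of the pencil $(Z,B)$ in the two planes tend to these four vectors. Lemmas \ref{bracket} and \ref{pinch} show that $M(Z,B)$ agrees with $Z\#B$ on both planes. Again \eqref{plane} splits $e^a$, a contradiction.
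\end{proof}

\begin{lem}\label{interior}
Every $Z\in\CC$ with simple spectrum is a limit of interior points of $\CC$.
\end{lem}
\begin{proof}
Let $A$ and $A+vv^T$ belong to $\CC$. Their pencil has only extreme eigenvalues. Their mean is thus $A\#(A+vv^T)$, which lies strictly inside the segment joining them. The same holds for any two points of $\CC$ on that segment. Since $\CC$ is closed, it contains the segment. Note that the characteristic polynomial $\chi$ is affine along it.

Let $\lambda=\lambda(Z)$, and take $1=\alpha_0<\dots<\alpha_n$ with $\alpha_n\lambda_{i+1}<\lambda_i$ for all $i$. We claim that every convex combination of $\chi_{\alpha_0Z},\dots,\chi_{\alpha_jZ}$ equals $\chi_A$ for some $A\in\CC$ with $\lambda_i(A)\in[\lambda_i,\alpha_j\lambda_i]$. This is clear for $j=0$. For such an $A$, the numbers $\alpha_{j+1}\lambda_i$ strictly interlace $\lambda(A)$ from above. By the converse of the interlacing theorem \cite[Section 4.3]{HJ}, they are the eigenvalues of some $A+vv^T$. This matrix lies in the orbit of $Z$, and the first paragraph completes the induction.

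No coefficient of $\chi_Z$ vanishes. By Vandermonde's determinant, the $n+1$ monic polynomials $\chi_{\alpha_jZ}$ are affinely independent. The symmetric matrices whose characteristic polynomial is interior to their convex hull form a nonempty open subset of $\CC$. It comes arbitrarily close to $Z$ as $\alpha_n\to1$.
\end{proof}

\subsection{Convexity}
\begin{lem}\label{second}
If $Z\in\CC$ has simple spectrum, then $M(A,B)=A\#B+o(\norm{A-B}^2)$ as $A,B\to Z$ in $\CC$.
\end{lem}
\begin{proof}
Let $x$ be exposed by the tangent space to the orbit of $Z$, and let $\delta>0$. By Lemma \ref{interior}, there are orbits in the interior of $\CC$ that are arbitrarily $C^1$-close to this orbit near $Z$. Lemma \ref{bracket} then gives interior points $Z+H_\pm$ with $H_-\le0\le H_+$, $H_\pm x=0$ and $\norm{H_\pm}\le\delta$. For $A,B$ close enough to $Z$, (A3) and Lemma \ref{pinch}(b) yield
$$(A+H_-)\#(B+H_-)\le M(A,B)\le(A+H_+)\#(B+H_+).$$
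Apply \eqref{taylor} at the base points $A$ and $A+H_\pm$, and use $H_\pm x=0$. We get
$$x^T\big(M(A,B)-A\#B\big)x=O\big(\delta\norm{A-B}^2+\norm{A-B}^3\big),$$
with a constant independent of the small number $\delta$. By Lemma \ref{three}, $x$ ranges over a nonempty open set. Finitely many of the matrices $xx^T$ therefore span $\Sym$.
\end{proof}

\begin{lem}\label{convex}
Let $\mathcal K$ be the closure in $\PP$ of the set of elements of $\CC$ with simple spectrum. If $\mathcal K$ is nonempty, it contains $I$ and is closed under $\#$.
\end{lem}
\begin{proof}
Let $\hat S=\log\lambda(\CC)$, a closed subset of $\RR^n$. Let $W=\{c:c_1>\dots>c_n\}$ and $S=\hat S\cap W$. Apply Lemma \ref{second} to diagonal pairs and to the pairs of \eqref{plane}. For $c,c'\in S$ and $s\downarrow0$, this gives
\begin{equation}\label{two}
\dist\Big(\frac{c+c'}2,S\Big)=o(|c-c'|^2),\qquad\dist\big(c-s(e_i-e_{i+1}),S\big)=o(s).
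\end{equation}
The first estimate is uniform on compact subsets of $S$.

We show that $S$ is locally convex. Let $a,b\in S$ be close to a given point of $S$. Among the chains $a=z_0,\dots,z_m=b$ in $\hat S$, choose one that minimizes $\sum_l|z_{l+1}-z_l|^2$. By \eqref{curve} the minimum is at most $n|a-b|^2/m$. So the chain has length at most $\sqrt n|a-b|$ and stays in a fixed compact subset of $S$, and its steps tend to zero as $m\to\infty$. Each intermediate $z_l$ is a nearest point of $\hat S$ to the midpoint of its neighbours. Hence \eqref{two} gives
$$\sum_l|z_{l+1}-2z_l+z_{l-1}|=o(1/m).$$
Every step is thus $(b-a)/m+o(1/m)$, uniformly in $l$. The chains converge to the segment $[a,b]$, which therefore lies in $S$.

Write $c'\prec c$ if $c-c'$ is a nonnegative combination of the $e_i-e_{i+1}$. By local convexity and \eqref{two}, the vector $u=c'-c$ then satisfies $\dist(z+su,S)=o(s)$ at every $z\in S$. By Nagumo's theorem \cite{brezis}, this condition makes the relatively closed set $S$ invariant under the flow of $u$ within $W$. So $c\in S$, $c'\in W$ and $c'\prec c$ imply $[c,c']\subset S$.

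The set $S$ is stable under addition of constant vectors. If $c,c'\in S$ have zero sum, then $\epsilon c\prec c$ and $\epsilon c\prec c'$ for small $\epsilon>0$. Any two points of $S$ are therefore joined by a polygonal path in $S$. Let $Q\subset W$ be its convex hull. A closed, connected, locally convex subset of $\RR^n$ is convex, by the Tietze--Nakajima theorem \cite{BK}. Applied to a component of $S\cap Q$, this shows that $S$ is convex.

The closure $\bar S$ is convex. It contains every $c'\in\bar W$ with $c'\prec c\in\bar S$, as one sees by moving $c$ and $c'$ slightly towards a common point of $S$. Now $\mathcal K=\{A:\log\lambda(A)\in\bar S\}$, so $I\in\mathcal K$. The log-majorization
$$\log\lambda(A\#B)\prec\tfrac12\big(\log\lambda(A)+\log\lambda(B)\big)$$
of \cite{AH} completes the proof.
\end{proof}

\subsection{End of the proof of Theorem \ref{class}}
\begin{lem}\label{whisker}
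Let $A=\sigma I+vv^T\in\CC$ with $v\ne0$, and suppose that all elements of $\CC$ near $A$ lie in $\LL_1$. Let $B\in\CC$ not be proportional to $A$. If $x_\pm$ are eigenvectors for the two extreme eigenvalues $\mu_\pm$ of the pencil $(A,B)$, then $v\in\spn(x_+,x_-)$.
\end{lem}
\begin{proof}
Replace $B$ with $M(A,B)$. The new matrix lies between $\sqrt{\mu_-}A$ and $\sqrt{\mu_+}A$. By Lemma \ref{pinch}(a), $x_\pm$ remain eigenvectors for the extreme eigenvalues, which are now $\sqrt{\mu_\pm}$. After enough repetitions $B$ is close to $A$, so $B=\sigma'I+ww^T$.

If $w$ is parallel to $v$, the eigenspaces of the pencil are $\RR v$ and $v^\perp$, and one of $x_\pm$ is parallel to $v$. Otherwise $B/\sigma'-A/\sigma$ has one positive and one negative eigenvalue. The extreme eigenvalues then differ from $\sigma'/\sigma$, so $x_+$ and $x_-$ span the plane $\spn(v,w)$.
\end{proof}

The sets $\LL_1$ and $\LL_1^{-1}$ are closed, and they meet only in the scalar matrices because $n\ge3$. By Lemma \ref{split}, $\CC\subset\mathcal K\cup\LL_1\cup\LL_1^{-1}$.

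Suppose first that $\mathcal K\ne\emptyset$ and that some $A\in\CC$ lies outside $\mathcal K$. Then $A$ is not scalar. After inverting $\CC$ if necessary, $A$ satisfies the hypothesis of Lemma \ref{whisker}. By Lemma \ref{interior}, $B$ can range over an open set. For generic $B$, the pencil has simple eigenvalues and $v$ is outside the span of its two extreme eigenvectors. This contradiction shows that $\CC=\mathcal K$, and (i) holds.

Suppose now that $\mathcal K=\emptyset$. If $\CC$ contains only scalar matrices, (i) holds. Otherwise, after inversion, it contains some $A=I+vv^T$ with $v\neq0$. Assume that it also contains $B=I-ww^T$ with $w\ne0$. Rotate $B$ so that $w$ is neither parallel nor orthogonal to $v$. Then $x_+\perp\spn(v,w)$ and $x_-\in\spn(v,w)$. Lemma \ref{whisker} makes $v$ an eigenvector of the pencil, hence of $B$, which is false. So $\CC\subset\LL_1$.

By \eqref{curve}, the condition numbers of the elements of $\CC$ form an interval, which is closed. It remains to see that it contains $1$. Take $A=\diag(a,1,1,\dots)$ and $B=\diag(1,a,1,\dots)$ in $\CC$, with $a>1$. Their mean equals $\sqrt a\,I$ on the first two coordinates and is at most $\sqrt a\,A$. Its largest eigenvalue is therefore repeated. As it lies in $\LL_1$, it is scalar. Thus (ii) holds.\qed

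\section{Growth of the rank under a mean of $N$ matrices}

Theorem \ref{class} shows that no mean preserves $\LL_p$ when $2\le p\le n-2$. One might still hope for an output rank that is bounded independently of $N$. This is not possible.

\begin{thm}\label{rank}
Let $n\ge3$, $N\ge2$ and $1\le p<n$. The least $m$ for which some mean maps $\LL_p^N$ into $\LL_m$ is
$$m=1\quad\text{if }p=1,\qquad m=\min(Np,n-1)\quad\text{if }p\ge2.$$
\end{thm}

The case $p=1$ is Theorem \ref{one}. The other cases rest on a rigidity statement: averaged over rotations of the data, every mean agrees with the Karcher mean up to terms of third order.

\begin{prop}\label{cubic}
Let $2\le p<n$, and let $M$ be a mean of $N$ matrices on $\LL_p$. Let $Z=\diag(I_p+R,I_{n-p})$, where $R$ is diagonal with distinct positive entries. For $A_1,\dots,A_N\in\LL_p$ within $\epsilon$ of $Z$,
$$\int_{\mathrm{O(n)}}\norm{k^TM(k\bA k^T)k-\Lambda(\bA)}\,dk=O(\epsilon^3),$$
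where $dk$ is the Haar probability measure.
\end{prop}

\subsection{Proof of Proposition \ref{cubic}}
Let $V=\RR^p\times\{0\}$. Near $Z$, the set $\LL_p$ is a manifold. Its tangent space $T$ consists of the matrices whose compression to $V^\perp$ is scalar. Fix a smooth chart $\psi(\xi)=Z+\xi+O(\norm\xi^2)$, $\xi\in T$. Let $U$ be the open set of vectors exposed by the tangent space to the orbit of $Z$. In this subsection, $x$ is called an \emph{eigenvector of} $\zeta\in T$ if $\zeta x\in\RR Zx$.

Each $M_k(\bA)=k^TM(k\bA k^T)k$ is a mean. Let $E(\bA)$ be the function $k\mapsto M_k(\bA)-\Lambda(\bA)$, measured in the norm $\norm\cdot_1$ of $L^1(dk)$. Let $\ell(\epsilon)$ be the Lipschitz constant of $E$ on the tuples within $\epsilon$ of $Z$. It is bounded for small $\epsilon$, by \eqref{lip}. On these tuples $\norm E_1\le\epsilon\ell(\epsilon)$, by (A1).

A \emph{step} of size $\tau$ in the direction $\zeta\in T$ replaces one argument $\psi(\xi)$ with $\psi(\xi+\tau\zeta)$. Steps commute. We write $D_\zeta$ for the resulting difference operator. The first lemma below controls some of these differences, and the second shows that it controls enough of them.

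\begin{lem}\label{step}
Let $x\in U$ be an eigenvector of $\zeta\in T$. There is a constant $K$ such that, for small $\epsilon$ and every step of size $|\tau|\le\epsilon$ from a tuple within $\epsilon$ of $Z$,
$$\norm{x^T(D_\zeta E)x}_1\le K|\tau|\beta,\qquad\norm{(D_\zeta E)x}_1\le K|\tau|\sqrt\beta,$$
where $\beta=\epsilon(\epsilon+\ell(K\epsilon))$.
\end{lem}
\begin{proof}
We may take $\tau>0$. Two operations change $E$ by only $O(\tau\beta)$. One is moving the arguments by $O(\epsilon\tau)$. The other is scaling an argument by $1+O(\tau)$, because of (A2). Using them, we may subtract a multiple of $Z$ from $\zeta$ and assume $\zeta x=0$. The map $C\mapsto Cx$ is a submersion on $\LL_p$ near $Z$. After a correction of size $O(\epsilon\tau)$, the step therefore leads from $\bA$ to a tuple $\bA'$ with $A_i'x=A_ix$ for all $i$.

Choose $\eta$ tangent to the orbit such that $\eta$ and $\eta\pm\zeta$ are positive semi-definite with kernel $\RR x$. The same submersion gives $A_i^\pm\in\LL_p$ with
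$$A_i^\pm=A_i\pm\tau\eta+O(\epsilon\tau),\qquad A_i^\pm x=A_ix\qquad(1\le i\le N).$$
For small $\epsilon$, both $A_i$ and $A_i'$ lie between $A_i^-$ and $A_i^+$. Put $P_k=M_k(\bA^+)-M_k(\bA^-)$. By (A3) and \eqref{lip},
\begin{equation}\label{sand}
-P_k\le M_k(\bA')-M_k(\bA)\le P_k,\qquad\norm{P_k}=O(\tau).
\end{equation}

Write $\eta=\omega Z+Z\omega^T$, with $\omega$ the sum of a skew-symmetric and a scalar matrix, and let $g=e^{2\tau\omega}$. Then $A_i^+=gA_i^-g^T+O(\epsilon\tau)$. The average $\bar E=\int E\,dk$ satisfies $\bar E(g\bA g^T)=g\bar E(\bA)g^T$, by (A2) and the invariance of $dk$. Hence $\bar E(\bA^+)-\bar E(\bA^-)=O(\tau\beta)$.

By \eqref{taylor}, a change of size $O(\tau)$ that fixes all the vectors $A_ix$ changes $x^T\Lambda x$ by $O(\epsilon^2\tau)$ and $\Lambda x$ by $O(\epsilon\tau)$. Consequently
$$\int x^TP_kx\,dk=O(\tau\beta).$$
With \eqref{sand}, this gives the first estimate. For the second, note that $-P\le H\le P$ implies $|Hx|^2\le\norm P\,x^TPx$, and apply the Cauchy--Schwarz inequality in $k$.
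\end{proof}

\begin{lem}\label{span}
For every $x$ in some nonempty open subset of $U$, the space $T$ is spanned by directions $\zeta$ of the following two kinds:
\begin{itemize}
\item[(a)] $x$ is an eigenvector of $\zeta$;
\item[(b)] some plane through $x$ contains pairwise independent $x_1,x_2,x_3\in U$ such that $x_1,x_2$ are eigenvectors of $\zeta$, and such that the directions having $x$ or $x_3$ as an eigenvector span $T$.
\end{itemize}
\end{lem}
\begin{proof}
Let $L$ be a plane with $L\cap V^\perp=\{0\}$, and let $\pi$ be a projection onto $V^\perp$ that annihilates $L$. Any $H\in\Sym$ agrees on $L$ with $H-\pi^TH\pi\in T$. So $T$ imposes no constraint on $L$ other than symmetry.

Apply Lemma \ref{three} with $f_1,f_2\in V$ and $f_3\in V^\perp$. This is where $p\ge2$ is used. We get $x_1,x_2\in U$ with $x_1^TZx_2=0$ that span such a plane. Take $x^0\in U$ in this plane, parallel to neither vector. Every nearby plane $L$ also meets $V^\perp$ trivially and contains a nearby pair $x_1,x_2\in U$ with $x_1^TZx_2=0$. Let $x$ be close to $x^0$, and let $L$ be one of these planes through $x$. Choose $x_3\in U\cap L$ close to $x$ but not parallel to it.

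The directions of kind (a) form the kernel of the map $T\to\RR^n/\RR Zx$, $\zeta\mapsto\zeta x$. There are elements of $T$ that send $x_3$ to $0$ and $x$ to any given vector of $x_3^\perp$. Since $x_3^TZx\ne0$, they span $T$ together with this kernel. There is also $\zeta\in T$ with $\zeta x_1=0$ and $\zeta x_2=Zx_2$. It is of kind (b), and $Z^{-1}\zeta x\in L\setminus\RR x$. As $L$ varies, these vectors span $\RR^n$ modulo $x$, which proves the lemma.
\end{proof}

We now prove the proposition. Fix $x$ as in Lemma \ref{span}, and a basis of $T$ made of directions of kinds (a) and (b). Any displacement of a tuple is the sum of a bounded number of steps along this basis, none larger than a constant times the displacement.

The second estimate of Lemma \ref{step} holds for $(D_\zeta E)x$ in each basis direction. For kind (b) this is because $x\in\spn(x_1,x_2)$. Using $n$ independent vectors $x$, and enlarging $K$, we obtain
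$$\ell(\epsilon)\le K\sqrt{\epsilon(\epsilon+\ell(K\epsilon))}\qquad(\epsilon\le\epsilon_0).$$
The function $q(\epsilon)=1+\ell(\epsilon)/\epsilon$ thus satisfies $q(\epsilon)\le K'\sqrt{q(K\epsilon)}$. It is bounded on $[\epsilon_0,K\epsilon_0]$, and hence, by induction, on $(0,\epsilon_0]$. So $\ell(\epsilon)=O(\epsilon)$, $\norm E_1=O(\epsilon^2)$ and $\beta=O(\epsilon^2)$.

Put $\phi_x=x^TEx$ and consider steps of size $O(\epsilon)$. All estimates below are in $L^1(dk)$. For $\zeta$ of kind (a), Lemma \ref{step} gives $D_\zeta\phi_x=O(\epsilon^3)$. For $\zeta$ of kind (b), a quadratic form on a plane is determined by its values on three lines, so $\phi_x=c_1\phi_{x_1}+c_2\phi_{x_2}+c_3\phi_{x_3}$ with constants $c_j$. Therefore
$$D_\zeta\phi_x=c_3D_\zeta\phi_{x_3}+O(\epsilon^3).$$
It follows that $D_{\zeta'}D_\zeta\phi_x=O(\epsilon^3)$ whenever $x$ or $x_3$ is an eigenvector of $\zeta'$, whichever arguments the two steps act on. Such $\zeta'$ span $T$. By telescoping, all second differences of $\phi_x$ at scale $\epsilon$ are $O(\epsilon^3)$.

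In the chart, this gives $\phi_x(\boldsymbol\xi)-2\phi_x(\boldsymbol\xi/2)=O(\norm{\boldsymbol\xi}^3)$ for $\boldsymbol\xi\in T^N$. Summing a geometric series, we get $\phi_x(\boldsymbol\xi)-2^j\phi_x(\boldsymbol\xi/2^j)=O(\norm{\boldsymbol\xi}^3)$ uniformly in $j$. The second term tends to zero because $\norm E_1=O(\epsilon^2)$. So $\phi_x=O(\epsilon^3)$. Finitely many of the matrices $xx^T$ span $\Sym$, and the proposition follows.\qed

\subsection{Proof of Theorem \ref{rank}}
Let $p\ge2$ and $m=\min(Np,n-1)$. Scale each argument so that $\sigma=1$. Then $\Lambda\ge I$, with equality on the common kernel of the low-rank terms. Hence $\Lambda$ maps $\LL_p^N$ into $\LL_m$.

For the lower bound, take $X_i\in\RR^{(n-p)\times p}$ with $\sum_iX_i=0$, and set
$$A_i=I+\begin{pmatrix}I_p\\ \epsilon X_i\end{pmatrix}R\begin{pmatrix}I_p&\epsilon X_i^T\end{pmatrix}.$$
By \eqref{taylor}, for some $p\times p$ matrix $H_0$,
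\begin{equation}\label{data}
\Lambda(\bA)=Z+\epsilon^2\diag(H_0,H)+O(\epsilon^3),\qquad H=\frac1N\sum_iX_iGX_i^T,
\end{equation}
where $G=R-\frac12R^2(I+R)^{-1}>0$. Any positive semi-definite $H$ of rank at most $(N-1)p$ can be obtained. Choose $H$ of rank $m-p$, which is less than $n-p$. Then $\lambda_m(\Lambda)-\lambda_n(\Lambda)\ge c\epsilon^2$ for some $c>0$.

Let $M$ be any mean on $\LL_p$. By Proposition \ref{cubic} and Markov's inequality, $M(k\bA k^T)$ has $\lambda_m>\lambda_n$ for all $k$ outside a set of measure $O(\epsilon)$. For these $k$ it does not belong to $\LL_{m-1}$.\qed

\section{Consequences for covariance models and filtering}

\subsection{Other noise models}
In factor analysis the noise is diagonal rather than scalar. In other models it is banded or Toeplitz. These models are not rotation invariant, but Proposition \ref{cubic} still applies.

\begin{prop}
Let $\mathcal D\subset\PP$ be any cone, let $2\le p<n$, and let
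$$\CC=\{D+A:D\in\mathcal D,\ A\ge0,\ \operatorname{rank}A\le p\}.$$
If a nonzero polynomial on $\Sym$ vanishes on $\CC$, then no mean of $N\ge2$ matrices preserves $\CC$.
\end{prop}
\begin{proof}
Let $f$ be such a polynomial of least degree. Then $\nabla f(D+A)\ne0$ at some point of $\CC$. Congruences transform means into means. After a congruence and a small change of $A$, we may assume that $D=I$ and that $Z=I+A$ is as in Proposition \ref{cubic}. Then $\LL_p\subset\CC$, so $F(k)=k^T\nabla f(kZk^T)k$ is orthogonal to $T$ for every $k$. If $M$ preserves $\CC$, the data of \eqref{data} give
$$0=\int|f(M(k\bA k^T))|\,dk=\epsilon^2\int\big|\operatorname{Tr}\big(F(k)\diag(0,H)\big)\big|\,dk+O(\epsilon^3).$$
By continuity, $F(I)$ is orthogonal to $\diag(0,H)$ for every $H\ge0$ of rank one. These matrices and $T$ span $\Sym$. So $\nabla f(Z)=0$, a contradiction.
\end{proof}

By a dimension count, the hypothesis holds whenever $\mathcal D$ lies in a linear space of dimension less than $(n-p)(n-p+1)/2$.

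\subsection{A monotone filter in rank one}
The mean of Section 3 is inexpensive to use. The point $A\circ_tB$ at time $t$ on the geodesic from $A$ to $B$ in $\RR\times Y$ is obtained in $O(n)$ operations:
\begin{enumerate}
\item Choose a plane containing the directions of the two rank-one terms.
\item Compute the $2\times2$ matrix $A(A^{-1}B)^t$ on that plane.
\item Extend it to the orthogonal complement by its smaller eigenvalue.
\end{enumerate}
The distance of a CAT(0) space is convex along pairs of geodesics. By \eqref{order}, the filter $X_{j+1}=X_j\circ_tB_{j+1}$ is therefore monotone in its state and in its inputs. It also contracts Thompson distances between states by the factor $1-t$. If $t=1/(j+1)$ and the inputs are drawn independently and uniformly from $A_1,\dots,A_N$, it converges almost surely to the mean of Theorem \ref{one}, by Sturm's law of large numbers \cite[Theorem 4.7]{sturm}. The rank-one term of the output may vanish, as it does for the mean of two matrices with equal spectra and orthogonal directions.

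For diffusion tensors, where $n=3$, the cones $\LL_1$ and $\LL_1^{-1}$ are the prolate and the oblate axially symmetric tensors. By Theorem \ref{class} they are, up to a bound on the condition number, the only spectral cones that Ando's mean fails to preserve and another mean does preserve.

\end{document}
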